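# Multivariate deconvolution with non-negative noise and finite follow-up: the log-normal threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $Z=X+Y$, where $X$ and $Y$ are independent random vectors in $\mathbb R_+^d$, the law of $Y$ is known, and each coordinate of $Z$ is recorded only up to a time $T$. For $d=1$, Titchmarsh's theorem shows that the law of $X$ is identifiable on $[0,T)$ whenever $0$ is in the support of $Y$. We show that this fails for $d\ge2$, and we find the exact threshold. A bound $\mathbb P(Y\in[0,e^{-x}]^d)\ge e^{-\Omega(x)}$, with $\Omega$ non-decreasing, guarantees identifiability on $[0,T)^d$ if and only if $\int^\infty x\,dx/\Omega(x)=\infty$. Log-normal noise lies just on the identifiable side. Under this condition alone, we construct a consistent density estimator. We also show that censoring can turn polynomial minimax rates into logarithmic ones. For bivariate noise with a gamma radial part, the exact logarithmic exponent is given by the angles of the zeros of the Laplace transform.

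## 1 Introduction

### 1.1 Statistical model and motivations

This article is about recovering the joint distribution of several durations when they are lengthened by random delays and the study has a finite length. Let
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n,$$
where the $X_i$'s are i.i.d. with unknown density $f$ on $\mathbb R_+^d$, the $Y_i$'s are i.i.d. with known law $\mu$ on $\mathbb R_+^d$, and the two samples are independent. We observe only the coordinatewise minima
$$Z_1\wedge T\mathbf 1,\ \dots,\ Z_n\wedge T\mathbf 1,\qquad \mathbf 1:=(1,\dots,1).\tag{1}$$
Our goal is to estimate $f$ on the window $W:=[0,T)^d$.

With complete data, optimal rates go back to Fan [1991], and the anisotropic multivariate case is treated by Comte and Lacour [2013]. One-sided supports are exploited by Jongbloed [1998], Groeneboom and Jongbloed [2003] and Delaigle and Meister [2011]. Belomestny and Goldenshluger [2021] use one-sided kernels when the characteristic function has zeros. Mabon [2017] treats non-negative variables by projection on the Laguerre basis. Dussap [2019], who points to survival analysis as a motivation, extends this method to $\mathbb R_+^d$ and obtains rates when the Laplace transform of the noise has no zeros. Empirical Laguerre coefficients, however, cannot be computed from (1). Comte et al. [2018] combine noise and censoring in one dimension, with the noise acting on the censored variable.

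Non-negativity is what makes model (1) plausible: the law of $Z$ on $W$ depends only on the values of $f$ on $W$. The question is whether this relation can be inverted. For $d=1$, it can as soon as $0\in\operatorname{supp}\mu$ [Titchmarsh, 1926]. For $d\ge2$, the theorem of supports of Lions [1951] concerns convex hulls. It identifies $f$ only on the simplex $\{x_1+\dots+x_d<T\}$, which is a fraction $1/d!$ of the window. Going further is a problem of unique continuation, which Holmgren's theorem solves for differential operators [Hörmander, 1983, Section 8.6]. Related questions on convolution equations and algebras appear in Shubin [1967], Strouse [1988] and Voronin [2003]. We know of no earlier result that identifies $f$ on the whole window from the size of $\mu$ near the origin.

We prove such a result, under a condition that is sharp. The noise may be singular, its coordinates may be dependent, and its Fourier and Laplace transforms may vanish. We then show that zeros of the Laplace transform, which are excluded in Dussap [2019], can force logarithmic rates for every estimator in model (1). This already happens for a mixture of three products of gamma distributions.

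Several ingredients are classical. Division by $\bar\partial$ estimates follows Hörmander [1967]. The main construction uses the contact sets of the Alexandrov–Bakelman–Pucci method, the regions of Macbeath [1952], and a regularization modelled on the entropic barrier of Bubeck and Eldan [2015]. The counterexample adapts the contour integral construction of null solutions [Hörmander, 1983, Section 8.6]. The logarithmic rates are a statistical form of the instability studied by John [1960].

**Outline of the paper.** Section 2 defines the estimator and states the identifiability criterion. Section 3 gives convergence rates, and Section 4 gives examples. The proofs are in Section 5. Two classical results used there are stated in Appendix A.

### 1.2 Preliminary on causal kernels

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line. We set
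$$\Pi_a:=\{s\in\mathbb C^d:\ \forall i,\ \Re s_i>a\},\qquad G(s):=\mathbb E\,e^{-s\cdot Y},\qquad h(s):=-dT\min_i\Re s_i .$$
We abbreviate "plurisubharmonic" to psh. The function $h$ is psh.

A *causal kernel* is a continuous function on $\mathbb R^d$ that vanishes outside $\mathbb R_+^d$. If $A$ is holomorphic on $\Pi_2$ and $|A(s)|\le C(1+|s|)^{-d-1}$, we put
$$A^\vee(x):=(2\pi)^{-d}\int_{\mathbb R^d}e^{(\sigma+i\omega)\cdot x}A(\sigma+i\omega)\,d\omega .$$
By Cauchy's theorem, this does not depend on $\sigma\in(2,\infty)^d$. Letting one $\sigma_i$ tend to infinity shows that $A^\vee$ is a causal kernel. Moreover,
$$(GA)^\vee=\mu*A^\vee,\qquad \sup_W|A^\vee|\le C\int|A(3\cdot\mathbf 1+i\omega)|\,d\omega .\tag{2}$$
Taking $\sigma=t\mathbf 1$ with $t\to\infty$, we also get
$$|A(s)|\le C(1+|s|)^{-d-1}e^{h(s)}\quad\Longrightarrow\quad A^\vee=0\text{ on }W.\tag{3}$$

## 2 Study of identifiability

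### 2.1 Estimation procedure

For a causal kernel $\psi$, we define
$$\hat f_\psi(x):=\frac1n\sum_{i=1}^n\Re\,\psi(x-Z_i),\qquad x\in W.$$
Only the observations with $Z_i\le x$ contribute, so $\hat f_\psi$ can be computed from (1).

**Proposition 2.1.** *If $f\in L^2$ and $k$ is a real integrable causal kernel, then*
$$\mathbb E\|\hat f_\psi-f\|^2_{L^2(W)}\le 2\|k*f-f\|_{L^2}^2+2\|\mu*\psi-k\|_{L^2(W)}^2+\frac{\|\psi\|^2_{L^2(W)}}{n}.$$

We therefore need causal kernels $\psi$ such that $\mu*\psi$ is close, on $W$, to an approximate identity.

### 2.2 A sharp criterion

We say that $\mu$ is *identifying* if the law of $Z\wedge T\mathbf 1$ determines the restriction to $W$ of the law of $X$. We measure the flatness of $\mu$ at the origin by
$$\Omega_\mu(x):=-\log\mu\big([0,e^{-x}]^d\big),$$
and we make a single assumption.

**(A)** $\displaystyle\int_1^\infty\frac{x\,dx}{1+\Omega_\mu(x)}=\infty.$

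**Theorem 2.2.** *Assume (A), and let $T>0$.*

1. *If $\nu$ is a finite signed measure on $\mathbb R^d_+$ and $\mu*\nu=0$ on $W$, then $\nu=0$ on $W$. In particular, $\mu$ is identifying.*
2. *There are causal kernels $\psi_n$, depending only on $\mu$ and $T$, such that $\mathbb E\|\hat f_{\psi_n}-f\|_{L^2(W)}^2\to0$ for every density $f\in L^2(\mathbb R_+^d)$.*

**Theorem 2.3.** *Let $\Omega:[1,\infty)\to[1,\infty)$ be non-decreasing, with $\int_1^\infty x\,dx/\Omega(x)<\infty$. There is a law $\mu$ with the following properties.*

1. *It has a bounded density, positive on $(0,\infty)^d$, and $\Omega_\mu(x)\le\Omega(x)$ for large $x$.*
2. *For every $T>0$, there are two densities in $C_c^\infty((0,\infty)^d)$ that differ on $W$ and give the same law to $Z\wedge T\mathbf 1$.*

Together, these theorems give the criterion.

**Corollary 2.4.** *Let $\Omega:[1,\infty)\to[1,\infty)$ be non-decreasing. All the laws $\mu$ that satisfy $\Omega_\mu\le\Omega$ near infinity are identifying if and only if $\int_1^\infty x\,dx/\Omega(x)=\infty$. In particular, the condition*
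$$\mathbb P\big(Y\in[0,\varepsilon]^d\big)\ge\exp\big(-C\log^p(1/\varepsilon)\big)\quad\text{for small }\varepsilon$$
*guarantees identifiability if and only if $p\le2$.*

*Remark 2.5.* Assumption (A) is unchanged when the coordinates are rescaled. So the first part of Theorem 2.2 holds on any box $\prod_i[0,T_i)$, and on any union of such boxes.

*Remark 2.6.* The criterion is sharp among lower bounds on the mass near the origin, but it is not necessary for each individual law. For instance, a product law with $0$ in its support is identifying, by Titchmarsh's theorem in each variable.

Theorem 2.2 rests on the next proposition, which is where the positivity of $\mu$ is used.

**Proposition 2.7.** *Assume (A). Let $E(s):=\exp\sum_i\sqrt{s_i}$ and $\mathcal N:=\{s\in\Pi_1:|G(s)E(s)|<2\}$. For every $\rho\ge2$, there is a continuous psh function $p$ on $\mathcal N$ such that*
$$h\le p\le0,\qquad p=h\ \text{ outside a bounded set},\qquad p(s)\ge-1\ \text{ if }|s|\le\rho .$$

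## 3 Convergence rates for the MISE

Let $\mathcal S(\beta,L)$ be the set of densities on $\mathbb R_+^d$ whose extension by zero has norm at most $L$ in the Sobolev space $H^\beta(\mathbb R^d)$. We consider the minimax mean integrated squared error
$$\mathcal R_n:=\inf_{\hat f}\sup_{f\in\mathcal S(\beta,L)}\mathbb E\|\hat f-f\|^2_{L^2(W)},$$
where the infimum runs over all estimators based on (1).

First, a standard argument shows that the usual complete-data rate remains attainable under a quantitative form of the zero-free assumption of Dussap [2019, Proposition 2.10].

**Proposition 3.1.** *If $|G(s)|\ge c\prod_i|1+s_i|^{-\alpha_i}$ on $\Pi_1$, with $\alpha_i\ge0$, then $\mathcal R_n\le Cn^{-2\beta/(2\beta+2\sum_i\alpha_i+d)}$.*

To study the effect of zeros, we consider a gamma delay shared among the coordinates in random proportions. Let $\Delta:=\{\theta\in\mathbb R_+^d:\sum_i\theta_i=1\}$ and
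$$Y=\xi\,\Theta,\qquad \xi\sim\Gamma(\alpha,1),\qquad \Theta\in\Delta\text{ independent of }\xi,\tag{4}$$
where the law of $\Theta$ is arbitrary. Then $G(s)=G_0(\mathbf 1+s)$ with $G_0(z):=\mathbb E(z\cdot\Theta)^{-\alpha}$. By homogeneity, $G$ has a zero in $\Pi_0$ if and only if $G_0$ does. In that case, we set
$$\operatorname{osc}(z):=\max_{i,j}|\arg z_i-\arg z_j|,\qquad \vartheta:=\inf\{\operatorname{osc}(z):z\in\Pi_0,\ G_0(z)=0\}.$$
If $\operatorname{osc}(z)<\pi/\alpha$, then $(z\cdot\Theta)^{-\alpha}$ stays in a sector of opening less than $\pi$, so $G_0(z)\neq0$. Hence $\pi/\alpha\le\vartheta<\pi$.

**Theorem 3.2.** *Let $Y$ be given by (4), and assume that $G$ has a zero in $\Pi_0$. Let $\beta\ge d/2$ and $L,\varepsilon>0$. For $n$ large enough,*
$$(\log n)^{-\frac{2\beta\vartheta}{\pi}-\varepsilon}\le\mathcal R_n\le(\log n)^{-\frac{4\beta\vartheta}{d\pi}+\varepsilon}.$$
*In particular, if $d=2$, then $\mathcal R_n=(\log n)^{-2\beta\vartheta/\pi+o(1)}$.*

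*Remark 3.3.* For $d\ge3$, the theorem shows that the rate is logarithmic, but it does not determine the exponent.

## 4 Illustrations

**Identifiability.** Every non-degenerate multivariate log-normal law has $\Omega_\mu(x)=O(x^2)$, so it satisfies (A). So does every law with $\mu([0,\varepsilon]^d)\ge c\varepsilon^a$ for some $a$ and all small $\varepsilon$. If $\mu$ satisfies (A), so does $\delta\mu+(1-\delta)\mu'$, for any law $\mu'$ on $\mathbb R_+^d$ and any $\delta\in(0,1)$. An arbitrarily small log-normal component therefore makes any noise identifying.

**Rates.** Take $d=2$ and the noise density proportional to $(y_1+y_2)^{\alpha-2}e^{-y_1-y_2}$, with $\alpha>1$. This is (4) with $\Theta$ uniform, and
$$G_0(z)=\frac{z_1^{1-\alpha}-z_2^{1-\alpha}}{(\alpha-1)(z_2-z_1)}.$$
There are zeros in $\Pi_0$ exactly when $\alpha>3$, and then $\vartheta=2\pi/(\alpha-1)$. For $\beta\ge1$, Section 3 gives the following rates.

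| Shape | $\mathcal R_n$ |
|---|---|
| $\alpha=2$ | $O(n^{-\beta/(\beta+3)})$ |
| $\alpha=3$ | $O(n^{-\beta/(\beta+5)})$ |
| $\alpha>3$ | $(\log n)^{-4\beta/(\alpha-1)+o(1)}$ |

For $\alpha=4$, the noise is the equal mixture of the laws $\Gamma(j,1)\otimes\Gamma(4-j,1)$, $j=1,2,3$. Its characteristic function is rational. With complete data, Fourier inversion restricted to $\{|\omega|\le n^c,\ |G(i\omega)|\ge n^{-1/4}\}$ then converges at a polynomial rate for small $c$. The logarithmic rate is thus caused by the censoring, however large $T$ is.

## 5 Proofs

### 5.1 Proofs of Section 2

*Proof of Proposition 2.1.* If $u$ is a causal kernel and $y\in\mathbb R_+^d$, then $\|u(\cdot-y)\|_{L^2(W)}\le\|u\|_{L^2(W)}$. With $u=\psi$, this bounds the integrated variance. The bias is the real part of $(k*f-f)+(\mu*\psi-k)*f$. We bound its second term by Minkowski's inequality, with $u=\mu*\psi-k$. $\square$

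The next lemma turns a holomorphic function defined near the zeros of $G$ into an approximate inverse of $G$.

**Lemma 5.1.** *Let $E$ be holomorphic on $\Pi_1$, with $|E(s)|\ge c(1+|s|)^{2d}$ and $|\nabla E|\le C|E|$. Let $\mathcal N=\{s\in\Pi_1:|GE|<2\}$, and let $\varphi_1,\varphi_2$ be Lipschitz psh functions on $\Pi_1$. Assume that $F$ is holomorphic on $\mathcal N$ and that*
$$\int_{\mathcal N}|F|^2e^{-2\varphi_1}\le1,\qquad\int_{\mathcal N}|1-F|^2e^{-2\varphi_2}\le1.$$
*Then $1=G\Psi+A+B$, where $\Psi,A,B$ are holomorphic and satisfy, on $\Pi_2$,*
$$|A|\le C|E|^3e^{\varphi_1},\qquad|B|\le C|E|^3e^{\varphi_2},\qquad|\Psi|\le C|E|^3(1+e^{\varphi_1}+e^{\varphi_2}).$$
*The constant depends only on $d$, $E$ and the Lipschitz constants.*

*Proof.* Let $\gamma$ be a smooth function of $|GE|$ with values in $[0,1]$, equal to $1$ where $|GE|\le1$ and to $0$ where $|GE|\ge3/2$. Since $G$ and $\nabla G$ are bounded on $\Pi_1$, we have $|\bar\partial\gamma|\le C|E|$. Where $\gamma\ne1$, we have $|1/G|\le|E|$.

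The forms $F\bar\partial\gamma/G$ and $(1-F)\bar\partial\gamma/G$, extended by zero, are smooth and $\bar\partial$-closed on $\Pi_1$. We apply Theorem A.1 with the weights $2\varphi_j+4\log|E|$. It shows that these forms equal $\bar\partial v_1$ and $\bar\partial v_2$, where
$$\int_{\Pi_1}|v_j|^2e^{-2\varphi_j}|E|^{-6}\le C .$$
The functions
$$A:=\gamma F-Gv_1,\qquad B:=\gamma(1-F)-Gv_2,\qquad\Psi:=\frac{1-\gamma}{G}+v_1+v_2$$
are holomorphic and satisfy the identity. The bounds follow from the mean value inequality on balls of radius $1$, on which $\varphi_1$, $\varphi_2$ and $\log|E|$ have bounded oscillation. $\square$

*Proof of Theorem 2.2.* Take $E$, $\mathcal N$ and $p$ from Proposition 2.7. The open set $\mathcal N$ is pseudoconvex. Let $\gamma_\rho$ be a smooth cutoff, equal to $1$ for $|s|\le\rho-1$ and to $0$ for $|s|\ge\rho$, with gradient bounded uniformly in $\rho$. By Theorem A.1 on $\mathcal N$, with weight $2p+2\log|E|$, there is a function $v$ such that $\bar\partial v=\bar\partial\gamma_\rho$ and
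$$\int_{\mathcal N}|v|^2e^{-2p}|E|^{-4}\le C\varepsilon_\rho^2,\qquad \varepsilon_\rho^2:=\int_{\Pi_1\cap\{|s|\ge\rho-1\}}|E|^{-2}.$$
The function $F:=\gamma_\rho-v$ is holomorphic on $\mathcal N$. Since $p\le0$ and $p-h$ is bounded,
$$\int_{\mathcal N}|1-F|^2|E|^{-4}\le C\varepsilon_\rho^2,\qquad\int_{\mathcal N}|F|^2e^{-2h}|E|^{-4}<\infty .$$
Lemma 5.1 gives $1=G\Psi+A+B$ with
$$|A|\le C_\rho|E|^5e^h,\qquad|\Psi|\le C_\rho|E|^5,\qquad|B|\le C\varepsilon_\rho|E|^5,$$
where $C$ does not depend on $\rho$.

For $b>0$, let $k_b$ be the product of one-sided stable densities with Laplace transform $\hat k_b(s)=\exp(-\sum_i(bs_i)^{2/3})$. This transform decreases faster than any power of $1/|E|$. Put $\psi:=(\hat k_b\Psi)^\vee$. By (2) and (3), $k_b-\mu*\psi=(\hat k_bB)^\vee$ on $W$. Hence
$$\sup_W|k_b-\mu*\psi|\le C_b\,\varepsilon_\rho\xrightarrow[\rho\to\infty]{}0 .\tag{5}$$

If $\mu*\nu=0$ on $W$, then $\psi*\mu*\nu=0$ on $W$, by causality. By (5), $k_b*\nu=0$ on $W$, and so on the open set $(-\infty,T)^d$. Letting $b\to0$ proves the first part.

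For the second part, (5) provides kernels $\psi^{(m)}$ with $\sup_W|k_{1/m}-\mu*\psi^{(m)}|\le1/m$. We take $\psi_n=\psi^{(m_n)}$, where $m_n\to\infty$ so slowly that $\|\psi_n\|^2_{L^2(W)}=o(n)$, and we apply Proposition 2.1. $\square$

For the negative results, we must account for observations in which only some coordinates are censored. For $v\in C_c^\infty((0,2T)^d)$, we put
$$\tilde v(x):=\sum_{\epsilon\in\{0,1\}^d}(-1)^{\epsilon_1+\dots+\epsilon_d}\,v(x-2T\epsilon).$$
Then $\tilde v=v$ on $W$, and the integral of $\tilde v$ in any single variable is zero. We also fix a cutoff $\chi_0\in C_c^\infty((0,2T))$ equal to $1$ on $[T/2,3T/2]$.

**Lemma 5.2.** *If $f$ and $f+\tilde v$ are densities, the corresponding laws of $Z\wedge T\mathbf 1$ are at total variation distance at most $2^d\|\mu*v\|_{L^1(W)}$.*

*Proof.* Let $\varphi(z)$ be a measurable function of $z\wedge T\mathbf 1$, bounded by $1$. Let $P_j$ be the operator that sets $z_j=T$. The function $\prod_j(I-P_j)\varphi$ is bounded by $2^d$ and vanishes as soon as some $z_j\ge T$. It differs from $\varphi$ by a sum of functions that each ignore one coordinate, and these integrate to zero against $\mu*\tilde v$. Finally, $\mu*\tilde v=\mu*v$ on $W$. $\square$

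*Proof of Theorem 2.3.* **The noise.** The assumption implies $\sum_i4^i/\Omega(2^i)<\infty$. We define $U$ on $[1,\infty)$ by
$$\frac1{U(x)}:=88\sum_{i\ge0}\frac{2^i}{\Omega(2^i)}\min\Big(1,\frac{4^i}{x^2}\Big).$$
Then $U$ is continuous and non-decreasing, $U(x)/x^2$ is non-increasing, and $\int_1^\infty dx/U(x)<\infty$. Keeping only the term with $2^i\le x<2^{i+1}$, we get $11xU(x)\le\Omega(x)$.

Let $m_1:=U(1)$ and $m_k:=U(k)-U(k-1)$ for $k\ge2$, so that $0\le m_k\le2U(k)/k$. Let $V:=\sum_{k\ge1}e^{-k}\xi_k$, with independent $\xi_k\sim\Gamma(m_k,1)$. Its Laplace transform is
$$\mathcal L=e^{-\Lambda_V},\qquad\Lambda_V(s):=\sum_km_k\log(1+se^{-k}),$$
and $\Lambda_V$ is holomorphic for $|\arg s|<\pi$. If $|\arg s|\le3\pi/4$ and $x=\log|s|$, then $|s/(s+e^k)-\mathbb 1_{k\le x}|\le Ce^{-|k-x|}$. Therefore
$$s\Lambda_V'(s)=U(x)\big(1+O(1/x)\big).\tag{6}$$

We take $Y:=V\mathbf e_J+\mathcal E$. Here $\mathbf e_J$ is one of the first two canonical vectors, chosen uniformly, $\mathcal E$ has i.i.d. standard exponential coordinates, and $V,J,\mathcal E$ are independent. The density of $Y$ is bounded, and positive on $(0,\infty)^d$.

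By (6), $\Lambda_V(e^{2x})\le9xU(x)$ for large $x$. Since $U(x)=O(x^2)$, it follows that
$$\mathbb P(V\le e^{-x})\ge\mathcal L(e^{2x})-\exp(-e^x)\ge e^{-10xU(x)}.$$
Hence, for large $x$,
$$\Omega_\mu(x)\le10(x+1)U(x+1)+d(x+2)\le11xU(x)\le\Omega(x).$$

**A curve of zeros.** Let $\Re\lambda$ be large, and write $U_\lambda:=U(\log|\lambda|)$. By (6), we have $\Lambda_V(\lambda e^w)-\Lambda_V(\lambda)=U_\lambda w(1+o(1))$, uniformly on the disc $|w|\le4/U_\lambda$. By Rouché's theorem, this difference equals $i\pi$ at exactly one point $w$ of the open disc, and the root is simple. So $S(\lambda):=\lambda e^w$ is holomorphic on a half-plane $\Re\lambda>\sigma_0$, and
$$\mathcal L(S(\lambda))=-\mathcal L(\lambda),\qquad|S(\lambda)-\lambda|\le5\,\omega(\lambda),\qquad\omega(\lambda):=|\lambda|/U_\lambda\ge c\sqrt{|\lambda|}.\tag{7}$$

**A null solution.** Let $A:=e^2(15T+1)$ and
$$\Xi(\lambda):=\prod_{k\ge1}(1+\lambda e^{-k})^{-Ae^k/U(k)}.$$
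This is the Laplace transform of a sum of independent gamma variables. The sum converges because its mean is $A\sum_k1/U(k)<\infty$. For $\Re\lambda>0$, every factor has modulus at most $1$. For large $|\lambda|$, the factor $k=\lfloor\log|\lambda|\rfloor-1$ gives
$$|\Xi(\lambda)|\le e^{-(15T+1)\omega(\lambda)}.$$
So the sum has a smooth density $\kappa_0$, and $0$ belongs to its support.

Put $t_0:=3T/4$. For $|x_2-t_0|\le2T$ and large $\sigma$, we define
$$u(x_1,x_2):=\frac1{2\pi i}\int_{\Re\lambda=\sigma}e^{(x_1-t_0)\lambda+(x_2-t_0)S(\lambda)}\,\Xi(\lambda)\,d\lambda .\tag{8}$$
The integrand is bounded by $e^{(x_1+x_2-2t_0)\sigma-(5T+1)\omega(\lambda)}$. Thus $u$ is smooth and does not depend on $\sigma$. Letting $\sigma\to\infty$ shows that $u=0$ when $x_1+x_2\le2t_0$, and we extend $u$ by zero to this whole half-plane. On $(-\infty,T)^2$, the function $u$ is then supported in $[T/2,T)^2$. Its real part does not vanish identically there, since $u(x_1,t_0)=\kappa_0(x_1-t_0)$.

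We claim that for $x\in[0,T)^2$,
$$\mathbb E\big[u(x_1-V,x_2)+u(x_1,x_2-V)\big]=0.\tag{9}$$
Only the event $V\le T$ contributes. So the left side is the integral (8) with the extra factor $\mathcal L_T(\lambda)+\mathcal L_T(S(\lambda))$, where $\mathcal L_T(s):=\mathbb E[e^{-sV}\mathbb 1_{V\le T}]$. By (7), we may replace $\mathcal L_T$ by $\mathcal L_T-\mathcal L$ in this factor.

If $\Re s\ge0$, then $|\mathcal L_T(s)-\mathcal L(s)|\le e^{-T\Re s}$. If $s=S(\lambda)$ has negative real part, then $|\mathcal L_T(s)|\le e^{-T\Re s}$ and $|\mathcal L(s)|=|\mathcal L(\lambda)|\le1\le e^{-T\Re s}$. The extra factor is therefore at most $3e^{-T\sigma+5T\omega(\lambda)}$ in modulus. The integral is $O(e^{-T\sigma/2})$, and letting $\sigma\to\infty$ proves (9).

Let $v(x):=\Re u(x_1,x_2)\prod_{i=1}^d\chi_0(x_i)$. By (9), $\mathbb E\,v(x-V\mathbf e_J)=0$ on $(-\infty,T)^d$. Hence $\mu*v=0$ on $W$. Take a density $f\in C_c^\infty((0,\infty)^d)$ that is positive on the support of $\tilde v$. For small $\delta>0$, the function $f+\delta\tilde v$ is also a density, and Lemma 5.2 concludes the proof. $\square$

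### 5.2 Proposition 2.7

We raise $h$ step by step, going from large scales to small ones. At each scale, positivity provides a region where $G$ is not small, and the function need not be psh there. This allows a small gain. Assumption (A) makes the sum of the gains diverge.

#### 5.2.1 Preliminary results

**Notation.** Let $\mathcal H:=\{v\in\mathbb R^d:\sum_iv_i=0\}$ and $\Delta_r:=\{\theta\in\Delta:\min_i\theta_i\ge r\}$. Gradients, subgradients and volumes are taken in $\mathcal H$. For a differentiable convex function $\chi$, we write
$$D_\chi(\theta,\theta_0):=\chi(\theta)-\chi(\theta_0)-\nabla\chi(\theta_0)\cdot(\theta-\theta_0).$$
For $s\in\Pi_0$, we set
$$\tau(s):=\sum_i\Re s_i,\qquad\theta(s):=\frac{\Re s}{\tau(s)}\in\Delta,\qquad R(s):=\Im s-\theta(s)\sum_i\Im s_i\in\mathcal H .$$
We fix the constants
$$\varepsilon:=\min\Big(\frac1{10d\rho},\frac T8\Big),\quad r:=\frac{2\varepsilon}{dT},\quad M:=300d,\quad\kappa':=\frac1{3200d},\quad\kappa:=\frac{\kappa'}{Md},$$
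and the scales $t_j:=(20/\kappa)^j$.

The function $K:=\log G$ is convex on $(0,\infty)^d$ and non-increasing in each variable. We put $\Lambda(t):=-K(t\mathbf 1)$ and
$$\alpha_j:=\frac4r\big(\Lambda(2t_j)-\Lambda(rt_j/2)\big).$$
We call an index $j\ge1$ *good* if $\alpha_j\le j^2$ and $\Lambda(2t_j)\le j^3$. We define
$$a_j:=r^{-2}+\sum_{i\ge j,\ i\text{ good}}2^{j-i}\alpha_i,\qquad\phi_j(\theta):=\sum_{i\ge j,\ i\text{ good}}2^{j-i}\int_1^2K(ut_i\theta)\,du .$$
Both series converge, and $a_j=O(j^2)$.

If $\sigma=ut\theta$ with $u\in[1,2]$ and $\theta\in\Delta_r$, convexity and monotonicity give
$$\frac{rt}2\sum_i|\partial_iK(\sigma)|\le K\Big(\sigma-\frac{rt}2\mathbf 1\Big)-K(\sigma)\le\Lambda(2t)-\Lambda(rt/2).$$
So $\phi_j$ is convex and $C^1$ on $\Delta_r$, with $|\nabla\phi_j|\le a_j$.

**Lemma 5.3.** *Under (A), $\sum_{j\text{ good}}1/a_j=\infty$.*

*Proof.* Let $N$ range over the powers of $2$, and put $S_N:=N+\Omega_\mu(\log t_{3N})$. By (A) and the monotonicity of $\Omega_\mu$, we have $\sum_NN^2/S_N=\infty$.

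We have $0\le\Lambda(t)\le d+\Omega_\mu(\log t)$, and the intervals $[rt_i/2,2t_i]$ have bounded overlap. Hence
$$\Lambda(t_{3N})+\sum_{i<3N}\alpha_i\le C_0S_N\qquad\text{and}\qquad\sum_{N\le j<2N}a_j\le CS_N.$$
In the second bound, the good indices $i\ge3N$ contribute at most $\sum_{i\ge3N}2^{2N-i}i^2=O(1)$.

If $C_0S_N\le N^3/2$, at least half of the indices in $[N,2N)$ are good. By the Cauchy–Schwarz inequality, the sum of $1/a_j$ over these indices is at least $cN^2/S_N$. The remaining values of $N$ contribute at most $\sum_N2C_0/N<\infty$ to the divergent series $\sum_NN^2/S_N$. $\square$

**Lemma 5.4.** *If $\mathbb E\xi=0$ and $\log\mathbb Ee^\xi\le b\le1$, then $\mathbb E|\xi|\le9\sqrt b$ and $\mathbb E|e^\xi-1|\le11\sqrt b$.*

*Proof.* We have $\mathbb E(e^\xi-1-\xi)\le2b$ and $e^x-1-x\ge\min(x^2,|x|)/3$. So $\mathbb E|\xi|\le\sqrt{6b}+6b$, and $\mathbb E|e^\xi-1|\le\mathbb E|\xi|+2b$. $\square$

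For $\theta\in\Delta_{2r}$, let $\|\cdot\|_{j,\theta}$ be the norm on $\mathcal H$ whose unit ball is the symmetric convex set
$$\{w\in\mathcal H:\ |w|\le r,\ \ \phi_j(\theta+w)+\phi_j(\theta-w)-2\phi_j(\theta)\le1\}.$$

**Lemma 5.5.** *These norms have the following properties.*

1. *$|w|/r\le\|w\|_{j,\theta}\le2a_j|w|$ and $\|w\|_{j+1,\theta}\le2\|w\|_{j,\theta}$.*
2. *If $\theta,\theta_0\in\Delta_{2r}$ and $\|\theta-\theta_0\|_{j,\theta_0}\le1/2$, then $\|w\|_{j,\theta}\le4\|w\|_{j,\theta_0}$.*
3. *There is a smooth convex function $\chi_j$ on the affine hull of $\Delta$, with $|\nabla\chi_j|\le3a_j$ on $\Delta$, such that for $\theta_0\in\Delta_{2r}$ and $\theta\in\Delta$,*
$$\|\theta-\theta_0\|_{j,\theta_0}\ge\kappa\quad\Longrightarrow\quad D_{\chi_j}(\theta,\theta_0)\ge\delta .$$
*Here $\delta\in(0,1)$ depends only on $d$.*

*Proof.* The first point follows from $|\nabla\phi_j|\le a_j$ and from the convexity of $\phi_j-\phi_{j+1}/2$.

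For the second point, note that $0\le D_{\phi_j}(\theta_0+v,\theta_0)\le1$ when $\|v\|_{j,\theta_0}\le1$. If $\|w\|_{j,\theta_0}\le1/2$, the second difference of $\phi_j$ at $\theta$ with increment $w$ is therefore at most $2$. Hence $\|w\|_{j,\theta}\le2$.

For the third point, let $\mathcal X:=\{x\in\mathcal H:|x|\le a_j\}$ and $\phi^*(x):=\max_{\theta\in\Delta_r}(x\cdot\theta-\phi_j(\theta))$. We put
$$\chi_j(\theta):=\log\int_{\mathcal X}e^{x\cdot\theta-\phi^*(x)}dx+\frac{|\theta|^2}{r^2}.$$
Its gradient on $\Delta$ is bounded by $a_j+2r^{-2}\le3a_j$.

Suppose that $D_{\chi_j}(\theta_0+v,\theta_0)\le\delta\le1$. The convex function $V(x):=\phi^*(x)-x\cdot\theta_0+\phi_j(\theta_0)$ is non-negative and vanishes at $x_0:=\nabla\phi_j(\theta_0)$. Let $\xi$ have density proportional to $e^{-V}$ on $\mathcal X$. Then
$$D_{\chi_j}(\theta_0+v,\theta_0)=\log\mathbb Ee^{(\xi-\mathbb E\xi)\cdot v}+|v|^2/r^2 .$$
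So $|v|\le r\sqrt\delta$ and, by Lemma 5.4, $\mathbb E|(\xi-\mathbb E\xi)\cdot v|\le9\sqrt\delta$.

Let $Q:=\{x\in\mathcal X:V(x)\le1\}$. By convexity,
$$\{x\in\mathcal X:V(x)\le t\}\subset x_0+t(Q-x_0)\qquad\text{for }t\ge1.\tag{10}$$
Hence $\int_{\mathcal X} e^{-V}\le C_d\operatorname{vol}Q$, and the density of $\xi$ is at least $c_d/\operatorname{vol}Q$ on $Q$.

Let $\ell$ be the oscillation of $x\cdot v$ on $Q$. Consider the two copies of $Q$ obtained by homotheties of ratio $1/4$, centered at a maximizer and at a minimizer of $x\cdot v$. Each has probability at least $c_d$, and the values of $x\cdot v$ on them are at least $\ell/2$ apart. Therefore $\ell\le C_d\sqrt\delta$.

For a suitable $C_1=C_1(d)$, the vector $w:=v/(C_1\sqrt\delta)$ thus satisfies $|w|\le r$, and $x\cdot w$ oscillates by at most $1/2$ on $Q$. By (10), $|(x-x_0)\cdot w|\le\frac12\max(1,V(x))$ on $\mathcal X$. Legendre duality then gives
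$$D_{\phi_j}(\theta_0\pm w,\theta_0)=\max_{x\in\mathcal X}\big[\pm(x-x_0)\cdot w-V(x)\big]\le\tfrac12 .$$
So $\|v\|_{j,\theta_0}\le C_1\sqrt\delta$. We choose $\delta$ such that $C_1\sqrt\delta<\kappa$. $\square$

We define the bounded sets
$$\mathcal B_j:=\Big\{s\in\Pi_0:\ \theta(s)\in\Delta_{2r},\ \ \Big|\sum_is_i\Big|\le12t_j,\ \ \|R(s)\|_{j,\theta(s)}\le t_j\Big\}.$$
By Lemma 5.5, $\mathcal B_{j-1}\subset\mathcal B_j$. In the next lemma, closures and boundaries are relative to $\Pi_0$.

**Lemma 5.6.** *For every large enough good $j$ and every $\theta_0\in\Delta_{3r}$, there are an open set $O\subset\Pi_0$ and a continuous function $q$ on $\overline O$ with the following properties.*

1. *$\overline O\subset\mathcal B_j$, $q\le\tau$, and $q$ is pluriharmonic on $O\cap\mathcal N$.*
2. *If $s\in\partial O$, then $q(s)\le0$ or $\|\theta(s)-\theta_0\|_{j,\theta_0}\ge\kappa$.*
3. *If $s\in\mathcal B_{j-1}$ and $\|\theta(s)-\theta_0\|_{j,\theta_0}<\kappa$, then $s\in O$ and $q(s)\ge\tau(s)/512$.*

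*Proof.* **Coordinates.** Write $t=t_j$. By Auerbach's lemma, $\mathcal H$ has a basis $e_1,\dots,e_{d-1}$ such that
$$\max_k|w_k|\le\Big\|\sum_kw_ke_k\Big\|_{j,\theta_0}\le\sum_k|w_k|.$$
We use the complex linear coordinates
$$s=t\Big(\lambda\theta_0+\kappa\sum_{k=1}^{d-1}\zeta_ke_k\Big),\qquad\lambda=x_0+iy_0,\quad\zeta_k=x_k+iy_k .$$
Then $\sum_is_i=t\lambda$, $\tau(s)=tx_0$, and
$$\theta(s)-\theta_0=\kappa\sum_k\frac{x_k}{x_0}e_k,\qquad R(s)=t\kappa\sum_k\Big(y_k-\frac{y_0x_k}{x_0}\Big)e_k.\tag{11}$$
Let
$$O:=\{|\lambda|<12,\ \ |x_k|<x_0\text{ and }|y_k|<M\text{ for }k=1,\dots,d-1\}.$$
On $\overline O$, (11) gives $\|\theta(s)-\theta_0\|_{j,\theta_0}\le\kappa d$ and $\|R(s)\|_{j,\theta_0}\le2\kappa't$. By Lemma 5.5, $\theta(s)\in\Delta_{2r}$ and $\|R(s)\|_{j,\theta(s)}\le8\kappa't\le t$. So $\overline O\subset\mathcal B_j$.

Now let $s$ be as in the third property. By (11), $|x_k|<x_0$. Lemma 5.5 gives $\|\theta_0-\theta(s)\|_{j,\theta(s)}\le4\kappa\le1/2$, and then
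$$\|R(s)\|_{j,\theta_0}\le4\|R(s)\|_{j,\theta(s)}\le8t_{j-1}=8\kappa t/20 .$$
Since $|\lambda|\le12\kappa/20$, we deduce from (11) that
$$s\in O,\qquad|\lambda|\le1,\qquad\max_k|y_k|\le1.\tag{12}$$

**Slices that avoid $\mathcal N$.** For $u\in[1,2]$, let $\mathbb E_u$ denote expectation when the law of $Y$ is proportional to $e^{-ut\theta_0\cdot y}\mu(dy)$. Put
$$\xi_w:=-ut\,w\cdot(Y-\mathbb E_uY),\qquad b_u(w):=\log\mathbb E_ue^{\xi_w}.$$
The function $b_u$ is convex and non-negative. The sum $b_u(w)+b_u(-w)$ is the second difference of $K(ut\,\cdot)$ at $\theta_0$. Since $j$ is good, the definitions of $\phi_j$ and of the norm give
$$\int_1^2\sum_k\big(b_u(\kappa'e_k)+b_u(-\kappa'e_k)\big)\,du\le d\kappa'=\frac1{3200}.$$
The set $\mathcal U\subset[1,2]$ where the integrand is at most $1/1600$ is compact and has measure at least $1/2$.

Let $s\in O$ with $\lambda=u\in\mathcal U$. Then $s=ut(\theta_0+v+iw)$, where $v$ and $w$ lie in the convex hull of the vectors $\pm\kappa'e_k$. So $b_u(v)$ and $b_u(w)$ are at most $1/1600$. By Lemma 5.4,
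$$|\mathbb E_ue^{\xi_v+i\xi_w}-1|\le\mathbb E_u|e^{\xi_v}-1|+\mathbb E_u|\xi_w|\le\tfrac12 .$$
It follows that
$$|G(s)|=G(\Re s)\,\frac{|\mathbb E_ue^{\xi_v+i\xi_w}|}{\mathbb E_ue^{\xi_v}}\ge\tfrac13e^{-\Lambda(2t)}\ge\tfrac13e^{-j^3}.$$
On the other hand, $|E(s)|\ge e^{\sqrt{t_j}}$. So for large $j$, uniformly in $\theta_0$, we have $\lambda\notin\mathcal U$ at every point of $O\cap\mathcal N$.

**The function $q$.** Consider the Green potential
$$P(\lambda):=\int_{\mathcal U}\log\Big|\frac{\lambda+u}{\lambda-u}\Big|\,du=\frac12\int_{\mathcal U}\log\Big(1+\frac{4ux_0}{|\lambda-u|^2}\Big)du .$$
It is continuous for $x_0>0$ and harmonic off $\mathcal U$. It satisfies
$$P\ge x_0/8\ \text{ if }|\lambda|\le1,\qquad P\le x_0/16\ \text{ if }|\lambda|=12,\qquad P\le16x_0\ \text{ everywhere}.$$
These bounds follow from the second expression, except for the last one when $x_0\ge1/2$. In that case, we use $P\le\int_1^2\log(1+4/|x_0-u|)\,du\le8$.

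Next, consider the pluriharmonic functions
$$H_k:=\Re(144\lambda-\lambda\zeta_k^2)=x_0(144+y_k^2-x_k^2)+2y_0x_ky_k .$$
On $\overline O$, we have $H_k\ge x_0(|y_k|-|y_0|)^2$. Under (12), we have $H_k\le147x_0$. We set
$$q:=\frac t{16}\Big(P(\lambda)-\frac{x_0}{16}-\frac{16}{(M-12)^2}\sum_kH_k\Big).$$
The first property holds. At a point of $\partial O$, either $|\lambda|=12$, or some $|y_k|=M$, or some $|x_k|=x_0$. In the first two cases $q\le0$, and in the third case $\|\theta(s)-\theta_0\|_{j,\theta_0}\ge\kappa$. Finally, $16\cdot147d/(M-12)^2\le1/32$. So under (12),
$$q\ge\frac{tx_0}{16}\Big(\frac18-\frac1{16}-\frac1{32}\Big)=\frac{\tau}{512}.\qquad\square$$

#### 5.2.2 Proof of Proposition 2.7

Let $\Phi_0(\theta):=-dT\min_i\theta_i$, so that $h(s)=\tau(s)\Phi_0(\theta(s))$. We call a pair $(p,\Phi)$ *$j$-admissible* if:

- $p$ is continuous and psh on $\mathcal N$, $h\le p\le0$, and $p=h$ outside a bounded set;
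- $\Phi$ is continuous and convex on $\Delta$, and $\Phi_0\le\Phi\le0$;
- $p(s)\ge\tau(s)\Phi(\theta(s))$ on $\mathcal N\cap\mathcal B_j$.

The pair $(h,\Phi_0)$ is $j$-admissible for every $j$, and a $j$-admissible pair is $(j-1)$-admissible. We measure progress by
$$I(\Phi):=\int_{y\in\mathcal H,\ |y|\le2\varepsilon}\Phi^*(y)\,dy,\qquad\Phi^*(y):=\max_{\theta\in\Delta}\big(y\cdot\theta-\Phi(\theta)\big).$$
Since $-T\le\Phi\le0$, the values $I(\Phi)$ lie in a fixed bounded interval.

**Claim.** *Let $j$ be good and large, and let $(p,\Phi)$ be $j$-admissible with $\min\Phi<-10\varepsilon$. Then there is a $(j-1)$-admissible pair $(p',\Phi')$ with $I(\Phi')\le I(\Phi)-c/a_j$, where $c>0$ depends only on $d$ and $\varepsilon$.*

**Step 1: supporting planes.** Let $\eta:=\varepsilon/(3a_j)$. Let $\Gamma$ be the supremum of the affine functions that have slope of norm at most $\varepsilon$ and lie below $\Phi-\eta\chi_j$ on $\Delta$. It is convex and $\varepsilon$-Lipschitz on the affine hull of $\Delta$. Let $\mathcal C\subset\Delta$ be the compact set where $\Gamma=\Phi-\eta\chi_j$.

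If $x\in\mathcal H$ and $|x|\le\varepsilon$, any minimizer of $\Phi(\theta)-\eta\chi_j(\theta)-x\cdot\theta$ belongs to $\mathcal C$, and $x$ is a subgradient of $\Gamma$ there. By Theorem A.2, the set $\mathcal Y:=\partial(\Gamma+\eta\chi_j)(\mathcal C)$ satisfies
$$\operatorname{vol}\mathcal Y\ge\operatorname{vol}\{x\in\mathcal H:|x|\le\varepsilon\}.\tag{13}$$

Let $y\in\mathcal Y$. We can write $y=x+\eta\nabla\chi_j(\theta_0)$ with $\theta_0\in\mathcal C$ and $x\in\partial\Gamma(\theta_0)$, so $|y|\le2\varepsilon$. Put $\ell_y(\theta):=\Phi(\theta_0)+y\cdot(\theta-\theta_0)$. Since $\Phi\ge\Gamma+\eta\chi_j$, with equality at $\theta_0$,
$$\Phi(\theta)\ge\ell_y(\theta)+\eta D_{\chi_j}(\theta,\theta_0)\qquad\text{on }\Delta .$$
Thus $\Phi\ge\ell_y$ and, by Lemma 5.5,
$$\Phi(\theta)\ge\ell_y(\theta)+\eta\delta\qquad\text{if }\|\theta-\theta_0\|_{j,\theta_0}\ge\kappa.\tag{14}$$
That lemma does apply. Indeed, $\min\ell_y<-10\varepsilon$ and $\Delta$ has diameter less than $2$, so $\ell_y\le-6\varepsilon$ on $\Delta$. In particular $\Phi_0(\theta_0)\le-6\varepsilon$, which means that $\theta_0\in\Delta_{3r}$.

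**Step 2: raising one plane.** Take $O$ and $q$ from Lemma 5.6 for this $\theta_0$, and put
$$q_y(s):=\tau(s)\,\ell_y(\theta(s))+\eta\delta\,q(s).$$
The first term is linear in $\Re s$, so $q_y$ is pluriharmonic on $O\cap\mathcal N$. We have $q_y\le\tau(-6\varepsilon+\eta\delta)\le0$. By (14) and the second property in Lemma 5.6, we have $q_y\le\tau\,\Phi(\theta)\le p$ on $\mathcal N\cap\partial O$.

Define $p_y:=\max(p,q_y)$ on $\mathcal N\cap O$, and $p_y:=p$ on the rest of $\mathcal N$. By the gluing property of psh functions, $p_y$ is continuous and psh on $\mathcal N$. Moreover,
$$p_y\ge\tau\big(\ell_y(\theta)+\eta\delta/512\big)\qquad\text{on }\mathcal N\cap\mathcal B_{j-1}.$$
This follows from the third property in Lemma 5.6 when $\|\theta(s)-\theta_0\|_{j,\theta_0}<\kappa$, and from (14) otherwise.

**Step 3: raising many planes.** Choose a finite subset $\mathcal Y'$ that is $\eta\delta/2048$-dense in $\mathcal Y$, and put
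$$p':=\max_{y\in\mathcal Y'}p_y,\qquad\Phi':=\max\Big(\Phi,\ \max_{y\in\mathcal Y'}\ell_y+\frac{\eta\delta}{512}\Big).$$
This pair is $(j-1)$-admissible. The function $\Phi^*-\Phi'^*$ is non-negative and $2$-Lipschitz. It is at least $\eta\delta/512$ on $\mathcal Y'$, so it is at least $\eta\delta/1024$ on $\mathcal Y$. With (13), this proves the claim.

**End of the proof.** Choose $j_0$ so large that Lemma 5.6 applies to all good $j>j_0$, and that $\mathcal B_{j_0}$ contains every $s\in\Pi_0$ with $|s|\le\rho$ and $\theta(s)\in\Delta_{2r}$. This is possible by Lemma 5.5, since $t_j/a_j\to\infty$.

We start from $(h,\Phi_0)$ at a level $J>j_0$ and go down. At each good index, we apply the claim as long as $\min\Phi<-10\varepsilon$. Since $I$ is bounded, Lemma 5.3 shows that this cannot continue down to $j_0$ when $J$ is large. So there is a $j_0$-admissible pair $(p,\Phi)$ with $\Phi\ge-10\varepsilon$.

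Let $s\in\mathcal N$ with $|s|\le\rho$. If $\theta(s)\in\Delta_{2r}$, then $p(s)\ge-10\varepsilon\tau(s)$. Otherwise, $p(s)\ge h(s)\ge-4\varepsilon\tau(s)$. In both cases, $p(s)\ge-1$. $\square$

### 5.3 Proofs of Section 3

We fix a real $k\in C_c^\infty((0,1)^d)$ with integral $1$ and vanishing moments of orders $1$ to $\lceil\beta\rceil$. We now write $k_b:=b^{-d}k(\cdot/b)$ for $0<b\le1$, and $\hat k_b$ for its Laplace transform. For $f\in\mathcal S(\beta,L)$, $s\in\Pi_0$ and every $j$,
$$\|k_b*f-f\|_{L^2}\le Cb^\beta,\qquad|\hat k_b(s)|\le C_j(1+b|s|)^{-j}.\tag{15}$$

*Proof of Proposition 3.1.* Let $\psi:=(\hat k_b/G)^\vee$, so that $\mu*\psi=k_b$. Plancherel's identity on $\Re s=3\cdot\mathbf 1$ gives $\|\psi\|^2_{L^2(W)}\le Cb^{-2\sum_i\alpha_i-d}$. We apply Proposition 2.1 with $b=n^{-1/(2\beta+2\sum_i\alpha_i+d)}$. $\square$

*Proof of Theorem 3.2.* **Upper bound.** Let $0<\gamma<2\vartheta/(d\pi)$. Choose $\gamma'$, $\varrho>1$ and $\vartheta'<\vartheta$ such that
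$$\gamma<\gamma'<1-\frac1\varrho<\frac{2\vartheta'}{d\pi}.$$

We first bound $G_0(z)$ from below when $z\in\Pi_0$ and $\operatorname{osc}(z)\le\vartheta'$. By homogeneity, we may assume that $|\arg z_i|\le\vartheta'/2$ for all $i$. The function
$$w\longmapsto\log\big|G_0\big((|z_i|e^{w\arg z_i})_i\big)\big|$$
is harmonic on the disc $|w|<\vartheta/\vartheta'$. On this disc, the $i$-th argument of $G_0$ has real part at least $c|z_i|$. So the function exceeds its value at $0$ by at most a constant. Harnack's inequality at $w=i$ then gives
$$|G_0(z)|\ge c\,G_0(|z_1|,\dots,|z_d|)\ge c\,(\max_i|z_i|)^{-\alpha}.$$

Put $z:=\mathbf 1+s$, $Q(s):=\prod_iz_i^{1/d}$ and $N:=d(\alpha+2d)$. We use Lemma 5.1 with $E:=C_2Q^N$. If $C_2$ is large, then $\operatorname{osc}(z)>\vartheta'$ on the corresponding set $\mathcal N$. On this set, we therefore have $|\arg Q|\le\pi/2-\vartheta'/d$, and so
$$\Re Q^\varrho\ge c|Q|^\varrho\ge c\,(\min_i\Re s_i)^\varrho .$$

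Let $r:=(\log n)^{-\gamma'}$ and $b:=(\log n)^{-\gamma}$. For a fixed integer $m$, we define
$$F:=1-\big(1-e^{-(rQ)^\varrho}\big)^m .$$
On $\mathcal N$, we have $|1-F|\le|rQ|^{\varrho m}$ and
$$|F|\le2^m\big|e^{-(rQ)^\varrho}\big|\le2^m\exp\big(Cr^{-\varrho/(\varrho-1)}\big)e^h=n^{o(1)}e^h .$$
Since $1/E\in L^2(\Pi_1)$, Lemma 5.1 gives $1=G\Psi+A+B$ with
$$|A|\le n^{o(1)}|E|^4e^h,\qquad|B|\le C|E|^4|rQ|^{\varrho m},\qquad|\Psi|\le n^{o(1)}|E|^4|Q|^{\varrho m}.$$
Let $\psi:=(\hat k_b\Psi)^\vee$. By (2), (3) and (15),
$$\sup_W|\psi|\le n^{o(1)},\qquad\sup_W|\mu*\psi-k_b|\le C(r/b)^{\varrho m}\,b^{-4N-d}.$$
For $m$ large, the second quantity is $O(b^\beta)$. Proposition 2.1 gives $\mathcal R_n\le C(\log n)^{-2\beta\gamma}$.

**Lower bound.** Let $1<a<\pi/\vartheta$. Take a zero $z\in\Pi_0$ of $G_0$ with $\vartheta_0:=\operatorname{osc}(z)<\pi/a$. By homogeneity, we may assume that every $z_i$ lies in the sector $\Sigma:=\{|\arg w|\le\vartheta_0/2\}$.

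Let $\mathcal F(w):=\exp(-(1+w)^a)$, so that $|\mathcal F(w)|\le e^{-c|w|^a}$ on $\Sigma$. The function $y\mapsto\mathcal F(z\cdot y)$ is bounded by $e^{-c|y|^a}$ on $\mathbb R_+^d$. For small $c'>0$, the number $1+z\cdot y$ stays in $\Sigma$ and away from $0$ on $[-c',\infty)^d$. Using a cutoff in each variable, we can thus extend this function to a Schwartz function $\mathcal V$ on $\mathbb R^d$. For small $r>0$, we put
$$u_r(x):=e^{-\mathbf 1\cdot x}\,\mathcal V\big((T\mathbf 1-x)/r\big).$$

Let $x\le T\mathbf 1$ and $w:=z\cdot(T\mathbf 1-x)/r$. Rotating the ray of integration inside $\Sigma$, we obtain
$$\begin{aligned}\mathbb E\,u_r(x-Y)&=\frac{e^{-\mathbf 1\cdot x}}{\Gamma(\alpha)}\,\mathbb E\int_0^\infty\mathcal F\Big(w+\frac{t\,z\cdot\Theta}r\Big)t^{\alpha-1}dt\\&=\frac{e^{-\mathbf 1\cdot x}\,r^\alpha}{\Gamma(\alpha)}\,G_0(z)\int_0^\infty\mathcal F(w+t)\,t^{\alpha-1}dt=0 .\end{aligned}\tag{16}$$

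Let $v_r(x):=c_0r^{\beta-d/2}\,\Re u_r(x)\prod_i\chi_0(x_i)$. By scaling, and since $\beta\ge d/2$ and $\mathcal V(0)=e^{-1}$,
$$\|v_r\|_{H^\beta}+\|v_r\|_\infty\le Cc_0,\qquad\|v_r\|_{L^2(W)}\ge cc_0r^\beta .$$
On $(-\infty,T)^d$, the cutoff changes $u_r$ only where $|T\mathbf 1-x|\ge T/2$. By (16) and the decay of $\mathcal V$, it follows that
$$\|\mu*v_r\|_{L^1(W)}\le C\exp(-cr^{-a}).$$

The supports of the functions $\tilde v_r$ lie in a fixed compact subset of $(0,\infty)^d$. Choose a density $f_0\in C_c^\infty((0,\infty)^d)$ that is positive on this set and satisfies $\|f_0\|_{H^\beta}<L$. This is possible by spreading most of its mass widely. For small $c_0$, both $f_0$ and $f_0+\tilde v_r$ belong to $\mathcal S(\beta,L)$.

Take $r=(C_3\log n)^{-1/a}$ with $C_3$ large. By Lemma 5.2, the two laws of the sample (1) are at total variation distance at most $1/2$. Le Cam's two-point bound gives $\mathcal R_n\ge c(\log n)^{-2\beta/a}$. We conclude by taking $a$ close to $\pi/\vartheta$. $\square$

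## A Two classical results

**Theorem A.1** [Hörmander, 1990, Theorem 4.4.2]. *Let $\mathcal O\subset\mathbb C^d$ be a pseudoconvex open set, and let $\varphi$ be psh on $\mathcal O$. For every $\bar\partial$-closed $(0,1)$-form $w$ with $\int_{\mathcal O}|w|^2e^{-\varphi}<\infty$, there is a function $v$ such that $\bar\partial v=w$ and*
$$\int_{\mathcal O}|v|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int_{\mathcal O}|w|^2e^{-\varphi}.$$

**Theorem A.2** (Superadditivity of the Monge–Ampère measure) [Figalli, 2017, Chapter 2]. *Let $u$ and $v$ be convex functions on a Euclidean space, and let $\mathcal C$ be compact. Then*
$$\operatorname{vol}\partial(u+v)(\mathcal C)\ge\operatorname{vol}\partial u(\mathcal C)+\operatorname{vol}\partial v(\mathcal C),$$
*where $\partial u(\mathcal C)$ is the set of subgradients of $u$ at points of $\mathcal C$.*
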